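# The Price of Coarsening Covariates When Optimizing Treatment Assignment in Randomized Clinical Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal randomization probabilities depend on the variances of potential outcomes given baseline covariates. When interim data are too scarce to estimate these variances, one may optimize the design for a coarsened covariate and still adjust for the full covariate in the final analysis. The design then targets the wrong variances, however large the trial. We determine what this can cost, assuming only finite second moments. The coarsened design always retains at least half of the optimal information, and it is the unique minimax design given the moments from which it is computed. It can be worse than 1:1 randomization, and adding covariates to the optimization can make it worse. In either comparison the variance ratio is at most $(1+\sqrt2)/2$. This constant is sharp even for binary outcomes, and it becomes $(1+\sqrt J)/2$ with $J$ arms. If only the randomization strata are coarsened, then $K\ge2$ well-chosen strata bring the variance within a factor $(2K/\pi)\tan\{\pi/(2K)\}$ of the optimum, in any dimension. This bound is tight to within one stratum. For $K$ probabilities fixed in advance, the best factor is exactly $\sec^2\{\pi/(2K+2)\}$.

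## 1 Introduction

Baseline covariates can improve a randomized clinical trial at two points. In the analysis, adjusting for them removes explainable variation in the outcome (Tsiatis et al., 2008). In the design, they indicate which arm needs more patients. The classical allocation of Neyman (1934) is proportional to the standard deviations of the outcome. For an adjusted analysis, the relevant standard deviations are conditional on the covariates, and the best assignment probability varies from patient to patient (Hahn et al., 2011; Zhang et al., 2023).

Zhang et al. (2025) propose to estimate these probabilities at interim analyses, under either covariate-independent randomization (CIR) or covariate-dependent randomization (CDR). If the covariate vector $W$ is too rich for the interim data, they substitute a coarsened version $X$ into the design formulas, and they suggest refining $X$ as the trial proceeds. The final analysis uses all of $W$. Their inference is valid for any $X$, but the design now responds to variation that the analysis will remove.

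Existing work on the efficiency of such designs addresses other sources of loss. Zhao (2023) shows that 1:1 allocation has at most twice the optimal variance. Cai and Rafi (2024) and Yamin (2026) study the harm done by small pilot samples. Tabord-Meehan (2023) learns the best stratification tree of a given depth, and Li and Owen (2024) show by simulation that discretizing covariates in both design and analysis can be costly. We are not aware of a distribution-free bound for a design and an analysis that use different covariates.

The reanalysis of a stroke trial by Zhang et al. (2025) illustrates the issue. The analysis adjusts for three binary covariates, and the second stage is optimized for each of their seven nonempty subsets in turn. The reported relative efficiencies range from 0.98 to 1.18 and do not increase steadily with the subset. These figures are noisy, but they suggest a question that would remain with unlimited interim data. Can optimizing for a coarsened covariate, or refining that covariate, make a trial less efficient, and if so by how much?

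In this article, we answer the question with sharp constants. The ratio of conditional variances given $W$ can be arbitrarily far from the ratio given $X$, so one might expect the loss to be unbounded. It is bounded because variation that $W$ explains in only one arm is treatment effect heterogeneity, which inflates the variance under every design. We then show that coarsening the randomization strata alone is much cheaper: three strata always suffice for 90% efficiency.

The second result is related to optimal stratification in surveys (Dalenius and Hodges, 1959) and to the five-subclass rule of Cochran (1968). A worst-case loss of order $K^{-2}$ is known for quantizing binary-input channels under mutual information (Kartowsky and Tal, 2019). What is new here is the set of explicit bounds for the trial design problem. Our averaging over shifted grids follows an idea of Sas (1939) for inscribed polygons, and our lower bound is the usual Lagrangian bound for facility location. The case of two strata uses the comparison of experiments of Blackwell (1953).

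## 2 Preliminaries

Let $Y(1)$ and $Y(0)$ be potential outcomes with finite variances and means $\mu_1$ and $\mu_0$. The estimand is $\delta=g(\mu_1)-g(\mu_0)$, where $g$ is smooth with $g'>0$. Put $Y_a=g'(\mu_a)Y(a)$. A *coarsening* of $W$ is a measurable function of $W$. For any coarsening $X$, write
$$
m_a(X)=E(Y_a\mid X),\qquad v_a(X)=\operatorname{var}(Y_a\mid X),\qquad \tau(X)=m_1(X)-m_0(X),
$$
and let $\sigma_a=v_a(W)^{1/2}$.

A design $p$ assigns treatment 1 with probability $p(W)$. An efficient analysis based on $W$ has asymptotic variance $V(p)/n$, where
$$
V(p)=E\left\{\frac{\sigma_1^2}{p(W)}+\frac{\sigma_0^2}{1-p(W)}\right\}+\operatorname{var}\{\tau(W)\}
\tag{1}
$$
(Hahn, 1998; Zhang et al., 2023). We use the convention $0/0=0$. The minimum is attained at $p_{\rm opt}=\sigma_1/(\sigma_1+\sigma_0)$ and equals
$$
V_{\rm opt}=E\{(\sigma_1+\sigma_0)^2\}+\operatorname{var}\{\tau(W)\}.
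$$

Covariates play two roles in a design. Let $X$ be the covariate that is adjusted for when variances are computed. Let $Z$, a coarsening of $X$, define the randomization strata. The resulting design is
$$
p_{Z,X}=\frac{s_1}{s_1+s_0},\qquad s_a^2=E\{v_a(X)\mid Z\}.
\tag{2}
$$
Write $\emptyset$ for a constant covariate. The coarsened CIR and CDR designs of Zhang et al. (2025) target $p_{\emptyset,X}$ and $p_{X,X}$, and the Neyman allocation is $p_{\emptyset,\emptyset}$. Among all designs that depend only on $Z$, the best is $p_{Z,W}$. We denote its variance by $V_Z$.

Now consider an adaptive trial in which stage $j$ enrolls a fraction $f_j$ of the patients and has limiting design $p_j$. Suppose the regressions on $W$ are estimated consistently. Under their regularity conditions, Zhang et al. (2025, Appendix B) find that the optimally weighted estimator has asymptotic variance
$$
n^{-1}\Big\{\sum_j f_j/V(p_j)\Big\}^{-1}.
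\tag{3}
$$
Bounds on $V$ therefore give bounds for the whole trial. In the remainder, suprema of variance ratios are taken over distributions with a positive denominator.

## 3 Designs Based on Coarsened Covariates

Throughout this section we assume $s_1,s_0>0$ almost surely for each design of the form (2). Fix $Z$ and $X$, and define
$$
T=E(s_1^2+s_0^2)+\operatorname{var}\{\tau(X)\},\qquad
\varrho=\frac{2E(s_1s_0)}{T},\qquad
\lambda=\frac{1-(1-\varrho^2)^{1/2}}{\varrho}.
$$
Then $0<\lambda\le\varrho\le1$, and both numbers can be computed without reference to $W$.

Let $\mathcal P$ consist of all distributions that share the given $\mu_a$, law of $X$, functions $m_a(X)$ and functions $s_a(Z)$. Within $\mathcal P$, the remaining covariates and their relation to the outcomes are unrestricted. The first theorem identifies the best design for an investigator who knows only $\mathcal P$.

**Theorem 1.** *Let $q$ be any design that depends only on $Z$ and has values in $(0,1)$.*

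*(a) $\sup_{\mathcal P}V(q)/V_{\rm opt}\ge1+\varrho$, with equality if and only if $q=p_{Z,X}$ almost surely.*

*(b) $\sup_{\mathcal P}V(q)/V_Z\ge1+\lambda$, with equality if and only if $q=p_{Z,X}$ almost surely.*

*(c) If the odds $q/(1-q)$ lie between $1$ and $s_1^2/s_0^2$ almost surely, then $V(q)\le2V_{\rm opt}$ throughout $\mathcal P$. When $X$ is constant, no other $q$ has this property.*

All proofs are in Appendix B. Part (a) measures the total loss from coarsening. Part (b) isolates the loss from using the wrong variances in the given strata. The same design is minimax for both.

**Remark 1.** Taking $Z=X=\emptyset$ gives an optimality property of the Neyman allocation $p$ for adjusted analyses. Whatever covariates are adjusted for, its variance is within a factor $1/\max(p,1-p)$ of the best CIR design. No other allocation has so good a guarantee. By part (c), the allocations that guarantee half of the optimal information run from 1:1 to allocation proportional to variance. The Neyman allocation is their midpoint on the logit scale.

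Minimaxity does not imply an improvement over 1:1 randomization. It also does not imply that a finer covariate gives a better design. We say that $(Z',X')$ *refines* $(Z,X)$ if $Z$ is a function of $Z'$ and $X$ is a function of $X'$. This covers adding covariates, splitting categories and switching from CIR to CDR.

**Theorem 2.** *Let $q$ be either the 1:1 design or a design $p_{Z,X}$ such that $(Z',X')$ refines $(Z,X)$. Then*
$$
V(p_{Z',X'})\le\frac{1+\sqrt2}{2}\,V(q).
$$
*The constant is attained in both cases. It cannot be lowered for binary outcomes, whether $g$ is the identity, the logarithm or the logit.*

The bound compares the two ends of any chain of refinements, so it does not compound from stage to stage. Combining it with (3) gives a guarantee for the adaptive design.

**Corollary 1.** *Suppose the first stage uses 1:1 randomization and each later stage has a limiting design of the form (2). The asymptotic efficiency of the trial, relative to 1:1 randomization throughout, is at least*
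$$
f_1+2(\sqrt2-1)(1-f_1).
$$
*The bound is attained. For $f_1=1/2$ it equals $\sqrt2-1/2\approx0.914$.*

**Remark 2.** Some risk is unavoidable. For any design $q(Z)$ other than 1:1, there is a member of $\mathcal P$ with $V(q)>V(1/2)$. To construct it, let the remaining covariates determine the outcome in the arm that $q$ favors and be uninformative in the other arm.

## 4 Choice of Randomization Strata

One might hope to remove the loss by choosing $X$ cleverly. The next result shows that no fixed number of categories achieves this.

**Proposition 1.** *For every $K$ and $\epsilon>0$, there is a distribution under which $V(p_{Z,X})\ge(2-\epsilon)V_{\rm opt}$ for every $X$ with at most $K$ values and every coarsening $Z$ of $X$.*

The picture changes if we coarsen only the strata and use $p_{Z,W}$. This design requires the variance, within each stratum, of the residuals from the regression on $W$. That regression is needed for the final analysis in any case. The design is never worse than 1:1, and refining $Z$ never hurts.

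Let $V_K$ be the infimum of $V_Z$ over all $Z$ with at most $K$ values. Define
$$
\rho_K=\sup V_K/V_{\rm opt},
$$
where the supremum is over all distributions and all covariate dimensions.

A protocol may also need to list its randomization probabilities in advance. For a finite set $\mathcal M\subset(0,1)$, let $V_{\mathcal M}$ be the smallest variance among designs with values in $\mathcal M$. It is attained by rounding $p_{\rm opt}(W)$ to the nearest member of $\mathcal M$ on the logit scale.

**Theorem 3.** *Let $h(K)=(2K/\pi)\tan\{\pi/(2K)\}$.*

*(a) Every set $\mathcal M$ of $K$ probabilities satisfies*
$$
\sup V_{\mathcal M}/V_{\rm opt}\ge\sec^2\frac{\pi}{2K+2}.
$$
*Equality holds if and only if $\mathcal M=\big\{\sin^2\frac{j\pi}{2K+2}:j=1,\dots,K\big\}$.*

*(b) For $K\ge2$,*
$$
h(K+1)\le\rho_K\le h(K).
$$
*The upper bound is achieved by strata that are intervals of $p_{\rm opt}(W)$.*

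*(c) $\rho_1=2$, and*
$$
\rho_2=\max_{0\le k\le1}\frac{1+k}{1+\ell(k)}\approx1.247,\qquad
\ell(k)=\int_0^{\arcsin k}(k^2-\sin^2w)^{1/2}\,dw.
$$

It follows that $\rho_K=1+\pi^2/(12K^2)+O(K^{-3})$. Fixing the probabilities in advance asymptotically triples the worst-case excess variance.

**Remark 3.** Suppose the rounding to $\mathcal M$ uses estimates $\widehat v_a$ of $v_a$, and $\mathcal M\subset[\eta,1-\eta]$. For every $\mathcal M$-valued design, substituting the estimates changes the first term of (1) by at most $\eta^{-1}\sum_a\|\widehat v_a-v_a\|_1$. The rounded design minimizes the substituted criterion, so its variance exceeds $V_{\mathcal M}$ by at most twice this amount. The guarantee in part (a) thus holds asymptotically whenever the estimates are consistent in $L_1$.

## 5 Numerical Illustration

Table 1 expresses Theorem 3 as worst-case efficiency relative to the optimal CDR design. The two ratios 1:3 and 3:1 already guarantee 75% efficiency.

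**Table 1.** Worst-case efficiency with $K$ randomization strata, rounded to three decimals.

| $K$ | Best prespecified probabilities | Efficiency, prespecified | Efficiency, optimized |
|---|---|---|---|
| 1 | 0.5 | 0.500 | 0.500 |
| 2 | 0.25, 0.75 | 0.750 | 0.802 |
| 3 | 0.146, 0.5, 0.854 | 0.854 | 0.907 to 0.948 |
| 4 | 0.095, 0.345, 0.655, 0.905 | 0.905 | 0.948 to 0.967 |
| 5 | 0.067, 0.25, 0.5, 0.75, 0.933 | 0.933 | 0.967 to 0.977 |

For an example of the harm bounded in Theorem 2, let $W$ be a binary marker with prevalence 0.2, and let $\delta$ be a difference in response rates. Patients with the marker respond with probability 0.95 on treatment and 0.30 on control. Other patients respond with probability 0.01 in both arms. Table 2 is computed from (1).

**Table 2.** Designs for the marker example. The analysis always adjusts for $W$.

| Design | Probability of treatment | $V$ | Efficiency relative to 1:1 |
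|---|---|---|---|
| 1:1 | 0.500 | 0.202 | 1.00 |
| $p_{\emptyset,\emptyset}$ | 0.613 | 0.225 | 0.90 |
| $p_{\emptyset,W}$ | 0.371 | 0.194 | 1.04 |
| $p_{\rm opt}$ | 0.322 with the marker, 0.500 without | 0.191 | 1.06 |

The treatment arm has the larger total variance but the smaller residual variance. Ignoring the marker at the design stage therefore moves the allocation in the wrong direction.

## 6 Discussion

The two uses of coarsening have very different prices. Computing variances from a coarsened covariate is the minimax choice when nothing else is known. It can still forfeit half of the optimal information, and it can raise the variance by about 21% relative to 1:1 randomization. Restricting randomization to a few well-chosen strata costs little, provided the variances are those left by the planned analysis.

Our results concern limiting designs and an efficient final analysis. Apart from Remark 3, they do not account for interim estimation error, and they do not cover misspecified parametric models for $v_a(X)$. For $K\ge3$ we have located $\rho_K$ only to within one stratum, and its exact value remains open.

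## Appendix A: Extension to Multiple Arms

Suppose there are $J\ge2$ arms, assigned with probabilities $p_a(W)$, and all pairwise comparisons are of interest. The sum of their asymptotic variances is proportional to
$$
V(p)=\sum_{a<b}\left[E\left(\frac{\sigma_a^2}{p_a}+\frac{\sigma_b^2}{p_b}\right)+\operatorname{var}\{m_a(W)-m_b(W)\}\right].
$$
The optimal design has $p_a\propto\sigma_a$. The coarsened design $p_{Z,X}$ has $p_a\propto s_a$, and we again assume $s_a>0$.

**Theorem A1.** *We have $V(p_{Z,X})\le J\,V_{\rm opt}$. If $q$ is equal allocation, or $q=p_{Z,X}$ and $(Z',X')$ refines $(Z,X)$, then*
$$
V(p_{Z',X'})\le\frac{1+\sqrt J}{2}\,V(q).
$$
*Both constants are attained.*

## Appendix B: Proofs

### Two lemmas

Put
$$
V_0=E(\sigma_1^2+\sigma_0^2)+\operatorname{var}\{\tau(W)\},\qquad
G(\omega)=E(\sigma_1^2/\omega+\sigma_0^2\omega).
$$
Then
$$
V(p)=V_0+G\{p/(1-p)\},\qquad V_{\rm opt}=V_0+2E(\sigma_1\sigma_0)\ge V_0.
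\tag{B.1}
$$

For a pair $(Z,X)$, define
$$
r_a^2=E(\sigma_a^2\mid Z),\qquad d_a=m_a(W)-m_a(X),\qquad
\Delta=r_1^2+r_0^2+E\{(d_1-d_0)^2\mid Z\}.
$$
Because $E(d_a\mid X)=0$ and $Z$ is a function of $X$,
$$
\begin{gathered}
s_a^2=r_a^2+E(d_a^2\mid Z),\qquad \Delta=s_1^2+s_0^2-2E(d_1d_0\mid Z),\\
V_0=E(\Delta)+\operatorname{var}\{\tau(X)\}.
\end{gathered}
\tag{B.2}
$$
Write $r_a=s_a\sin\beta_a$ with $\beta_a\in[0,\pi/2]$. The Cauchy–Schwarz inequality gives
$$
\Delta\ge s_1^2+s_0^2-2s_1s_0\cos\beta_1\cos\beta_0.
\tag{B.3}
$$
Finally, let $\Lambda_J=(1+\sqrt J)/2$.

**Lemma 1.** *Let $s_a>0$, $r_a=s_a\sin\beta_a$ and $\Delta$ be any numbers satisfying (B.3).*

*(a) For $\omega$ between $1$ and $s_1^2/s_0^2$, we have $r_1^2/\omega+r_0^2\omega\le\Delta$.*

*(b) For $J\ge2$,*
$$
\Delta+(J-1)\left(r_1^2\frac{s_0}{s_1}+r_0^2\frac{s_1}{s_0}\right)\le\Lambda_J\{\Delta+(J-1)(r_1^2+r_0^2)\}.
$$

*Proof.* (a) The left side is convex in $\omega$, so it suffices to check the endpoints. Subtract it from the right side of (B.3). At $\omega=1$ the difference is $(s_1\cos\beta_1-s_0\cos\beta_0)^2$. At $\omega=s_1^2/s_0^2$ it is $(s_0\cos\beta_1-s_1\cos\beta_0)^2$.

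(b) By symmetry assume $\kappa=s_1/s_0\ge1$. The left side exceeds the expression in braces by at most $(J-1)(\kappa-1)r_0^2$. Part (a) with $\omega=\kappa^2$ gives $\Delta\ge\kappa^2r_0^2$, so the expression in braces is at least $(\kappa^2+J-1)r_0^2$. Moreover,
$$
\kappa^2+J-1-2(1+\sqrt J)(\kappa-1)=(\kappa-1-\sqrt J)^2\ge0.
$$
Hence $(J-1)(\kappa-1)\le(\Lambda_J-1)(\kappa^2+J-1)$, which proves the claim. ∎

Primes will denote quantities computed from $(Z',X')$.

**Lemma 2.** *Let $\omega'=s_1'/s_0'$. Let $\omega=1$, or let $\omega=s_1/s_0$ where $(Z',X')$ refines $(Z,X)$. Then*
$$
V_0+(J-1)G(\omega')\le\Lambda_J\{V_0+(J-1)G(\omega)\}.
$$

*Proof.* Since $\Lambda_J\ge1$, it suffices to prove the inequality with $V_0$ replaced on both sides by some number not exceeding $V_0$. For $\omega=1$, apply Lemma 1(b) to the primed quantities and take expectations. This gives the inequality with $E(\Delta')\le V_0$ in place of $V_0$.

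For $\omega=s_1/s_0$, we rescale arm $a$ by $s_a$, which is a function of $Z'$. Define
$$
\widetilde\Delta=E\left\{\frac{\sigma_1^2}{s_1^2}+\frac{\sigma_0^2}{s_0^2}+\left(\frac{d_1'}{s_1}-\frac{d_0'}{s_0}\right)^2\;\middle|\;Z'\right\}.
$$
By the argument that gave (B.3), the numbers $s_a'/s_a$, $r_a'/s_a$ and $\widetilde\Delta$ satisfy that inequality. Apply Lemma 1(b) to them, multiply by $s_1s_0$ and take expectations. The result is the desired inequality with $E(s_1s_0\widetilde\Delta)$ in place of $V_0$.

It remains to bound this expectation. We have $d_a'=d_a-E(d_a\mid X')$, and $s_a$ is a function of $X'$. Replacing $d_a'$ by $d_a$ therefore cannot decrease $E(s_1s_0\widetilde\Delta)$. After this replacement, condition on $Z$ and use (B.2):
$$
E(s_1s_0\widetilde\Delta)\le E\{2s_1s_0-2E(d_1d_0\mid Z)\}\le E(\Delta)\le V_0.\qquad∎
$$

### Proof of Theorem 1

Let $\omega=q/(1-q)$. In the constructions below, $U$ and $e$ are independent of each other and of $X$, the variable $e$ is standard normal, and $W=(X,U)$.

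(a) Put $B=E\{s_1s_0(\cos^2\beta_1+\cos^2\beta_0)\}\ge0$. By (B.2) and (B.3), $V_0\ge T-B$. Since $\varrho\le1$,
$$
G(s_1/s_0)=E\{s_1s_0(\sin^2\beta_1+\sin^2\beta_0)\}=\varrho T-B\le\varrho(T-B)\le\varrho V_0.
$$
By (B.1), $V(p_{Z,X})\le(1+\varrho)V_{\rm opt}$ throughout $\mathcal P$.

For the converse, let $U$ be a fair coin and set
$$
Y_a=m_a(X)+\sqrt2\,s_a\,I(U=a)\,e.
$$
This distribution belongs to $\mathcal P$ and has $V_{\rm opt}=V_0=T$. Furthermore,
$$
V(q)=T+E(s_1^2/\omega+s_0^2\omega)\ge(1+\varrho)T,
$$
with equality only if $\omega=s_1/s_0$ almost surely.

(b) Since $V_Z=V_0+2E(r_1r_0)$, we have
$$
\begin{aligned}
V(p_{Z,X})-V_Z&=E\{s_1s_0(\sin\beta_1-\sin\beta_0)^2\},\\
V_Z&\ge T-2E\{s_1s_0\cos(\beta_1+\beta_0)\}.
\end{aligned}
$$
Let $C=\max\{\cos(\beta_1+\beta_0),0\}$. Then $(\sin\beta_1-\sin\beta_0)^2\le1-C^2$. This is immediate if $C=0$, and otherwise it follows from $\sin\beta_a\le\sin(\beta_1+\beta_0)$. Using $\varrho=2\lambda/(1+\lambda^2)$, we obtain
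$$
\begin{aligned}
V(p_{Z,X})-(1+\lambda)V_Z&\le E\{s_1s_0(1-C^2+2\lambda C)\}-\lambda T\\
&\le(1+\lambda^2)\varrho T/2-\lambda T=0.
\end{aligned}
$$

For the converse, let $b=b(Z)$ be an arm to which $q$ gives no more probability than $p_{Z,X}$ does, and let $a$ be the other arm. Take $U$ standard normal and $0\le c<1$, and set
$$
Y_a=m_a(X)+s_aU,\qquad Y_b=m_b(X)+s_b\{cU+(1-c^2)^{1/2}e\}.
$$
This distribution belongs to $\mathcal P$, and $\sigma_a=0$. Direct calculation gives
$$
V_Z=T(1-c\varrho),\qquad V(q)-V_Z=(1-c^2)\,\varrho T\,\xi/2,
$$
where
$$
\xi=\frac{E\big[s_1s_0\max\{\omega s_0/s_1,\;s_1/(\omega s_0)\}\big]}{E(s_1s_0)}.
$$
As $c\uparrow\lambda$, the ratio $V(q)/V_Z$ tends to $1+\lambda\xi$. This holds also when $\lambda=1$. Finally, $\xi>1$ unless $q=p_{Z,X}$ almost surely.

(c) By Lemma 1(a), $G(\omega)\le E(\Delta)\le V_0$. Hence $V(q)\le2V_{\rm opt}$.

Now let $X$ be constant, and assume $\kappa=s_1/s_0\ge1$. Then $\lambda=1/\kappa$ and $\lambda\xi=\max(\omega/\kappa^2,1/\omega)$. This exceeds 1 whenever $\omega\notin[1,\kappa^2]$. Since $V_{\rm opt}\le V_Z$, the construction in (b) proves the converse. ∎

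### Proof of Theorem 2 and Corollary 1

The inequality is Lemma 2 with $J=2$, combined with (B.1).

For sharpness, let $\kappa=1+\sqrt2$, and consider a distribution for which the quantities computed with $Z=X=\emptyset$ satisfy
$$
\sigma_1=0,\qquad s_1/s_0=\kappa,\qquad \operatorname{var}\{\tau(W)\}=(\kappa^2-1)E(\sigma_0^2).
\tag{B.4}
$$
Then (1) gives
$$
\frac{V(p_{\emptyset,\emptyset})}{V(1/2)}=\frac{\kappa^2+\kappa}{\kappa^2+1}=\Lambda_2.
$$
The conditions (B.4) hold for the identity link when $W=U$ and
$$
Y(1)=\kappa U,\qquad Y(0)=U/\kappa+(1-\kappa^{-2})^{1/2}e,
$$
with $U$ and $e$ independent standard normal.

Next add to $W$ an independent fair coin $X'$ that decides which arm plays which role. Both $p_{\emptyset,\emptyset}$ and $p_{\emptyset,X'}$ then equal $1/2$, whereas $V(p_{X',X'})=\Lambda_2V(1/2)$. Thus the constant is also attained by a refinement.

For binary outcomes, let $W$ be binary and $Y(1)=W$.

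- For the identity link, take $P(W=1)=\kappa^2\epsilon$ and $P\{Y(0)=1\mid W\}=W/\kappa^2$. Then $E(\sigma_0^2)=\epsilon(1-\kappa^{-2})$ and $\operatorname{var}\{\tau(W)\}\sim\kappa^2\epsilon(1-\kappa^{-2})^2$.
- For the log and logit links, take $P(W=1)=\epsilon$ and $P\{Y(0)=1\mid W\}=W+(1-W)(\kappa^2-1)\epsilon$. Then $E(\sigma_0^2)\sim(1-\kappa^{-2})/(\kappa^2\epsilon)$ and $\operatorname{var}\{\tau(W)\}\sim(1-\kappa^{-2})^2/\epsilon$.

In both cases $\sigma_1=0$ and $s_1/s_0\to\kappa$ as $\epsilon\to0$. Hence (B.4) holds in the limit, and the variance ratio tends to $\Lambda_2$.

Corollary 1 follows from (3), because $1/\Lambda_2=2(\sqrt2-1)$. Equality holds in the normal example when every later stage uses $p_{\emptyset,\emptyset}$. ∎

### Proof of Proposition 1

Use the identity link. Let $W$ be uniform on $(0,1)$, and set $Y(0)=MW$ and $Y(1)=MW+e$, with $e$ standard normal and independent of $W$. Then $V_{\rm opt}=1$ and $s_1^2=s_0^2+1$. It follows that
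$$
V(p_{Z,X})=1+E\{F(s_0^2)\},\qquad F(y)=\{y/(1+y)\}^{1/2}.
$$
The function $F$ is increasing and concave, so $E\{F(s_0^2)\}\ge E[F\{v_0(X)\}]$.

On a category of $X$ with probability at least $\eta$, the conditional density of $W$ is at most $1/\eta$. Its conditional variance is therefore at least $\eta^2/12$. The other categories have total probability at most $K\eta$. Hence, uniformly in $X$ and $Z$,
$$
V(p_{Z,X})\ge1+(1-K\eta)F(M^2\eta^2/12).
$$
Take $\eta$ small and then $M$ large. ∎

### Proof of Theorem 3

With $t=p_{\rm opt}(W)$, the integrand in (1) equals $(\sigma_1+\sigma_0)^2L(t,p)$, where
$$
L(t,p)=\frac{t^2}{p}+\frac{(1-t)^2}{1-p}=1+\frac{(t-p)^2}{p(1-p)}.
$$
Let $\nu$ be the law of $t$ after reweighting by $(\sigma_1+\sigma_0)^2$. Then
$$
V_{\mathcal M}/V_{\rm opt}\le\int\min_{p\in\mathcal M}L(t,p)\,\nu(dt),
$$
with equality if $\tau(W)$ is constant. Every law $\nu$ on $[0,1]$ arises with $\tau(W)$ constant: take $W\sim\nu$, $\sigma_1=W$, $\sigma_0=1-W$ and constant means. Also, $V_K$ is the infimum of $V_{\mathcal M}$ over sets of $K$ probabilities.

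For $\alpha\in(0,\pi/2)$, we use the coordinates
$$
p=\frac{1-\cos\phi}{2},\quad\phi\in(0,\pi);\qquad
t=\frac12\left(1-\frac{\cos\theta}{\cos\alpha}\right),\quad\theta\in[\alpha,\pi-\alpha].
$$
In these coordinates,
$$
\sec^2\alpha-L(t,p)=\frac{\{\cos\theta-\cos(\phi+\alpha)\}\{\cos(\phi-\alpha)-\cos\theta\}}{\cos^2\alpha\,\sin^2\phi}.
\tag{B.5}
$$
Consequently $L(t,p)\le\sec^2\alpha$ if and only if $|\theta-\phi|\le\alpha$.

**Part (a).** The worst-case ratio for $\mathcal M$ is $\max_t\min_{p\in\mathcal M}L(t,p)$. It is at most $\sec^2\alpha$ exactly when the $K$ intervals $[\phi_j-\alpha,\phi_j+\alpha]$ cover $[\alpha,\pi-\alpha]$. A cover requires $2K\alpha\ge\pi-2\alpha$, that is, $\alpha\ge\pi/(2K+2)$. At equality, a cover exists and must be the tiling $\phi_j=2j\alpha$. This gives the stated set.

**Part (b), upper bound.** Take $\alpha=\pi/(2K)$, and consider the random set with angles
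$$
\phi_j=2\alpha(j-U),\qquad j=1,\dots,K,
$$
where $U$ is uniform on $(0,1)$. For each $\theta$, almost surely exactly one of these angles lies in $[\theta-\alpha,\theta+\alpha]$. That angle is uniformly distributed on the interval, and we assign the corresponding probability to patients with this $\theta$.

For $0<t<1$,
$$
\begin{aligned}
\frac1{2\alpha}\int_{\theta-\alpha}^{\theta+\alpha}\frac{d\phi}{p}
&=\frac1\alpha\left(\cot\frac{\theta-\alpha}{2}-\cot\frac{\theta+\alpha}{2}\right)\\
&=\frac{2\sin\alpha}{\alpha(\cos\alpha-\cos\theta)}=\frac{\tan\alpha}{\alpha t}.
\end{aligned}
$$
In the same way, the average of $1/(1-p)$ is $\tan\alpha/\{\alpha(1-t)\}$. The average of $L(t,p)$ is therefore $\tan\alpha/\alpha=h(K)$. The same value results at $t=0$ and $t=1$, where only one term of $L$ is present.

By Fubini's theorem, for every $\nu$ some value of $U$ gives $\int L\,d\nu\le h(K)$. The corresponding strata are intervals of $t$.

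**Part (b), lower bound.** Take $\alpha=\pi/(2K+2)$ and put $H=\tan\alpha/\alpha=h(K+1)$. Let $\theta$ be uniform on $[\alpha,\pi-\alpha]$, an interval of length $2K\alpha$.

The inequality $\arctan x\ge3x/(3+x^2)$ for $x\ge0$ follows by differentiation. With $x=\tan\alpha$ it gives
$$
H\le1+\tfrac13\tan^2\alpha.
\tag{B.6}
$$
We claim that, for every $p$,
$$
\int_\alpha^{\pi-\alpha}\{\sec^2\alpha-L(t,p)\}_+\,d\theta\le2\alpha(\sec^2\alpha-H).
\tag{B.7}
$$

If $\phi<\alpha$ or $\phi>\pi-\alpha$, the integrand is at most $\tan^2\alpha$ and vanishes outside an interval of length $\alpha$. Then (B.7) follows from (B.6).

Otherwise, $[\phi-\alpha,\phi+\alpha]\subset[0,\pi]$, and the right side of (B.5) is nonnegative on this whole interval. We may bound the left side of (B.7) by its integral over that interval. Put $c=\cos\theta/\cos\alpha$, so that $L=(1-2c\cos\phi+c^2)/\sin^2\phi$. Over the interval, the averages of $c$ and $c^2$ are
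$$
H\cos\phi\qquad\text{and}\qquad\tfrac12\sec^2\alpha+\left(\cos^2\phi-\tfrac12\right)H.
$$
The average of $L$ is thus
$$
H+\frac{3\,(1+\tfrac13\tan^2\alpha-H)}{2\sin^2\phi},
$$
which is at least $H$ by (B.6). This proves (B.7).

For any $K$ probabilities,
$$
\min_jL(t,p_j)\ge\sec^2\alpha-\sum_j\{\sec^2\alpha-L(t,p_j)\}_+.
$$
Averaging over $\theta$ and applying (B.7) gives $\rho_K\ge H$.

**Part (c).** Part (a) gives $\rho_1\le2$. Equality holds when $\nu$ puts mass $1/2$ at each of 0 and 1.

For $K=2$, let $A_a=E(\sigma_a^2)$. We may assume both are positive, since otherwise $V_2=V_{\rm opt}$. Let $P_a$ have density $\sigma_a^2/A_a$ with respect to the law of $W$, and define
$$
\mathcal A=\int(dP_0\,dP_1)^{1/2},\qquad
k=\inf_S\Big[\{P_0(S)P_1(S)\}^{1/2}+\{P_0(S^c)P_1(S^c)\}^{1/2}\Big].
$$
Then $k\ge\mathcal A$, and
$$
\frac{V_2}{V_{\rm opt}}
=\frac{A_1+A_0+2(A_1A_0)^{1/2}k+\operatorname{var}\{\tau(W)\}}{A_1+A_0+2(A_1A_0)^{1/2}\mathcal A+\operatorname{var}\{\tau(W)\}}
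\le\frac{1+k}{1+\mathcal A}.
$$
Equality holds if $A_1=A_0$ and $\tau(W)$ is constant, and every pair $(P_0,P_1)$ arises in this way. It remains to show that the smallest $\mathcal A$ compatible with a given $k$ is $\ell(k)$. The cases $k=0$ and $k=1$ are trivial.

Let $\gamma=\arccos k$. By the definition of $k$, every point $(P_0(S),P_1(S))$ lies in
$$
\mathcal C=\{(\sin^2u,\sin^2u'):u,u'\in[0,\pi/2],\ |u-u'|\le\gamma\}.
$$
Define $Q_0$ and $Q_1$ to have densities $\sin2u$ and $\sin2(u+\gamma)$ on $[0,\pi/2-\gamma]$. Give each its remaining mass $\sin^2\gamma$ at a separate point outside this interval.

The likelihood ratio of $Q_1$ to $Q_0$ decreases in $u$. The Neyman–Pearson sets therefore trace the upper boundary arc $(\sin^2u,\sin^2(u+\gamma))$ of $\mathcal C$, and their complements trace the lower arc. Consequently, all points $(Q_0(S),Q_1(S))$ lie in $\mathcal C$, and the pair $(Q_0,Q_1)$ has the same value $k$. Moreover, for every $x>0$,
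$$
\begin{aligned}
\inf_S\{P_1(S^c)+xP_0(S)\}&\ge\min_{(y_0,y_1)\in\mathcal C}(1-y_1+xy_0)\\
&=\inf_S\{Q_1(S^c)+xQ_0(S)\}.
\end{aligned}
$$
The left side equals $\int\min(dP_1,x\,dP_0)$. Integrate against $x^{-3/2}dx/4$, using the identity $\int_0^\infty\min(y_1,xy_0)\,x^{-3/2}dx=4(y_0y_1)^{1/2}$. This yields
$$
\mathcal A\ge\int(dQ_0\,dQ_1)^{1/2}=\int_0^{\pi/2-\gamma}\{\sin2u\,\sin2(u+\gamma)\}^{1/2}du=\ell(k).
$$
The last step substitutes $w=2u+\gamma-\pi/2$. The pair $(Q_0,Q_1)$ attains equality. ∎

### Proof of Theorem A1

Let $V_0^{ab}$ and $G^{ab}$ denote $V_0$ and $G$ for arms $a$ and $b$. Since $1/p_a=1+\sum_{b\ne a}p_b/p_a$,
$$
V(p)=\sum_{a<b}\{V_0^{ab}+(J-1)G^{ab}(p_a/p_b)\}.
$$
In particular, $V_{\rm opt}\ge\sum_{a<b}V_0^{ab}$. Under $p_{Z,X}$ we have $p_a/p_b=s_a/s_b$, so Lemma 1(a) gives $G^{ab}(p_a/p_b)\le V_0^{ab}$. This proves the first inequality. The second follows by applying Lemma 2 to each pair.

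For sharpness, use the identity link and a constant $X$. To attain the first constant, let $W$ be uniform on the set of arms and put $Y(a)=I(W=a)e$. The coarsened design is then equal allocation, and its variance is $JV_{\rm opt}$.

To attain the second, let $W=U$ and $\kappa=1+\sqrt J$. Put $Y(0)=U/\kappa+(1-\kappa^{-2})^{1/2}e$, and put $Y(a)=\kappa U$ for all other arms, with $U$ and $e$ independent standard normal. Only pairs involving arm 0 contribute to $V$. The variance ratio of $p_{\emptyset,\emptyset}$ to equal allocation is
$$
\frac{\kappa^2+(J-1)\kappa}{\kappa^2+J-1}=\Lambda_J.\qquad∎
$$
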